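# Non-Bayesian Testing of a Partially Informed Expert

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the kinds of period-by-period partial knowledge of a stochastic process that can be tested. Outcomes lie in a finite set. A potential expert states in advance, for every history, a closed convex set that should contain the distribution of the next outcome. These sets come from a fixed but arbitrary language. A Borel test that passes correct reports and cannot be manipulated exists if and only if there are *two* distributions such that every set in the language stays a fixed distance from at least one of them. When this condition holds, correct reports pass with probability one, and every randomized report fails outside a category 1 set of realizations. With binary outcomes it is enough that the expert can always name an outcome whose probability is at least one percent. When the condition fails, an uninformed person can pass any Borel test, on every realization, with almost the probability guaranteed to an expert. We also take up the question of Dekel and Feinberg about an expert who knows only a parametric family. Given a nondecreasing sequence of bounds on the Lipschitz constants of the forecasts in the parameter, a test that cannot be manipulated exists exactly when the sequence is bounded.

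## 1 Introduction

Bob claims to know something about a stochastic process, and Alice wants to check his claim against one realization. She has no prior over processes. In the standard version of this problem Bob claims to know the process exactly. Actual experts claim much less. They give a range for the probability of rain, name the most likely outcome, or propose a model with an unknown parameter. We ask how much Bob has to know before Alice can tell him from someone who knows nothing.

The question comes from Dekel and Feinberg (2005). They show that a fully informed Bob can name an event that has probability one and is of category 1, and that most distributions give such an event probability zero. They close by asking about an expert whose information is not a single distribution, such as one who knows a parametric family and has no prior on it. They also ask whether category is the right notion of smallness. Our results bear on both questions.

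We describe partial knowledge by a *language*. A statement is a closed convex set of distributions over the finitely many outcomes of the next period, and a language is any collection of statements. At the outset Bob hands Alice a report that assigns a statement to every finite history. We call a test *good* if it has two properties.

1. If Bob's statements are correct, he passes with probability one.
2. However Bob randomizes his report, he fails with probability one on every realization outside a category 1 set.

The literature has mostly studied the language of exact forecasts. Foster and Vohra (1998) showed that an uninformed Bob can pass a calibration test. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended this conclusion until it covered all Borel tests that pass the truth and use only the forecasts along the realized path. With access to the whole report, Dekel and Feinberg (2006) obtained a test that cannot be manipulated, assuming the continuum hypothesis. Olszewski and Sandroni (2009) then constructed, without that assumption, a test with properties 1 and 2. Theirs is the closest result to ours. Its guarantee is for an expert who reports the true distribution.

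Other work restricts the set of possible processes and keeps exact forecasts (Al-Najjar, Sandroni, Smorodinsky and Weinstein, 2010; Pomatto, 2021). Barreras and Riascos (2019) consider partially informed experts, whom they screen against each other by contracts. We have a single expert and no restriction on the process.

Our main result settles the problem for every language. *A good test exists if and only if there are two distributions $p,q$ and a number $c>0$ such that every statement is at distance at least $c$ from $p$ or from $q$. Otherwise every Borel test can be manipulated.* For a finite language the condition says that some two distributions belong to no common statement.

Very little knowledge may therefore be enough. With two outcomes, Bob can be tested if he can name, after each history, an outcome whose probability is at least $0.01$. With any finite number of outcomes he can be tested if he knows only the most likely one. The boundary is nevertheless sharp. Suppose there are three outcomes and Bob claims that he can always name one whose probability is at most $\alpha$. For $\alpha=0.49$ there is a good test. For $\alpha=0.5$ every Borel test can be manipulated, although each report, taken alone, still predicts a category 1 event.

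To see why two distributions suffice, suppose Nature draws from $p$ for a long time and then switches to $q$. If Bob keeps excluding $p$ before the switch, Alice wins by betting on $p$. If he never excludes $p$ after the switch, he must exclude $q$, and she wins by betting on $q$. His remaining option is to start excluding $p$ once the data suggest a switch. But Alice holds his report and can see when he is about to do so. If his false alarms die out under $p$, then so do his near alarms. She can therefore wait, and then place a single run of bets on $q$ just before he can react.

For the converse we show, roughly, that Nature can defeat a randomizing Bob only by imitating one distribution for a long time and then departing from it, possibly repeatedly. Two forecasts per history accommodate all such departures. One forecast follows the newest departure. The other follows a mixture of all the earlier distributions, which by then has merged with each of them.

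Section 2 proves the characterization and applies the same arguments to parametric families. Section 3 discusses the category criterion, tests that use only the realized path, and rejection in finite time.

## 2 When Partial Knowledge Has a Good Test

Let $X$ be a set of $k$ outcomes, $2\le k<\infty$. Let $H$ be the set of finite histories and let $\Omega=X^{\mathbb N}$. We write $|s|$ for the length of $s\in H$, and $\omega^n$ or $s^n$ for an initial segment of length $n$. A set is of *category 1* if it is a countable union of nowhere dense sets. A *process* is a map $\pi:H\to\Delta(X)$, and $\mu_\pi\in\Delta(\Omega)$ is the distribution it induces. We write $\|\cdot\|$ for total variation distance, normalized to be at most 1, and $\|\mu-\nu\|_n$ for this distance between the marginals on the first $n$ outcomes. The Euclidean distance from $p\in\Delta(X)$ to a set $K$ is $\operatorname{dist}(p,K)$, and $e_x$ is the point mass at $x$.

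A *statement* is a nonempty closed convex subset of $\Delta(X)$. A *language* $L$ is a nonempty set of statements, with the Hausdorff metric. A *report* is an element $r$ of the product space $L^H$. It is *correct* for $\pi$ if $\pi(s)\in r(s)$ for all $s$.

A *test* is a Borel set $T\subset L^H\times\Omega$. Its section $T(r)$ is the set of realizations on which $r$ passes. The test has *level* $\varepsilon$ if $\mu_\pi(T(r))\ge1-\varepsilon$ whenever $r$ is correct for $\pi$. A *randomized report* is a Borel probability measure $\zeta$ on reports, and its *passing probability* at $\omega$ is $\zeta\{r:\omega\in T(r)\}$.

A test is *good* if it has level 0 and the passing probability of every randomized report vanishes outside a category 1 set. By Theorem 3 of Dekel and Feinberg (2005), every randomized report then fails almost surely under all but a category 1 set of true distributions. A test of level $\varepsilon$ is *manipulable* if for every $\delta>0$ some randomized report has passing probability at least $1-\varepsilon-\delta$ at every $\omega$.

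The *index* $h(L)$ is the least $n$ for which there are $p_1,\dots,p_n\in\Delta(X)$ and $c>0$ with

$$\max_{i\le n}\operatorname{dist}(p_i,K)\ge c\qquad\text{for every }K\in L.$$

If there is no such $n$ we put $h(L)=\infty$.

We begin with the construction of a test. It also forgives finitely many wrong statements.

**Theorem 1** *If $h(L)\le2$ there is a good test $T$. Moreover, for every process $\pi$ and report $r$, $\mu_\pi$-almost every $\omega$ such that $\pi(\omega^n)\in r(\omega^n)$ for all but finitely many $n$ belongs to $T(r)$.*

**Proof.** Choose $p,q$ and $c>0$ such that every statement is at distance at least $c$ from $p$ or from $q$. By moving $p$ slightly and halving $c$ we may assume that $p_{\min}=\min_xp(x)>0$. Let $P$ be the distribution under which outcomes are i.i.d. with law $p$. Let $P_t$ be the distribution under which outcomes are independent, with law $p$ in the first $t$ periods and $q$ afterwards.

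*Bets.* For a statement $K$, let $\bar p$ be its nearest point to $p$. Define

$$\beta_{p,K}(x)=1+\tfrac14\langle p-\bar p,\;e_x-\bar p\rangle\quad\text{if }\operatorname{dist}(p,K)\ge c,$$

and $\beta_{p,K}\equiv1$ otherwise. This is Borel in $K$. The simplex has diameter $\sqrt2$, and $\langle p-\bar p,p'-\bar p\rangle\le0$ for $p'\in K$. Hence

$$\tfrac12\le\beta_{p,K}\le\tfrac32,\qquad \sum_xp'(x)\beta_{p,K}(x)\le1\quad\text{for all }p'\in K. \tag{1}$$

If $\operatorname{dist}(p,K)\ge c$, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$ gives

$$\sum_xp(x)\log\beta_{p,K}(x)\ \ge\ \left(\tfrac14-\tfrac2{16}\right)\operatorname{dist}(p,K)^2\ \ge\ c^2/8. \tag{2}$$

Define $\beta_{q,K}$ in the same way. To *bet on $p$* at $s$ is to multiply one's capital by $\beta_{p,r(s)}(x)$, where $x$ is the next outcome, and likewise for $q$.

*Waiting times.* Fix a report $r$. Call $s$ *marked* if $\operatorname{dist}(p,r(s))\ge c$. At an unmarked history we have $\operatorname{dist}(q,r(s))\ge c$. Let $I_r$ be the set of realizations with infinitely many marked initial segments. For $m\ge1$, call $s$ *$m$-clear* if neither $s$ nor any extension of $s$ by at most $m$ outcomes is marked.

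For $P$-almost every $\omega\notin I_r$, the history $\omega^n$ is $m$-clear for all large $n$. To see this, let $E_N$ be the event that no $\omega^n$ with $n\ge N$ is marked. If $n\ge N$ and $\omega^n$ is not $m$-clear, then $P(E_N\mid\omega^n)\le1-p_{\min}^m$. By Lévy's zero-one law, $P(E_N\mid\omega^n)\to1$ almost surely on $E_N$. The complement of $I_r$ is $\bigcup_NE_N$, so the assertion follows.

We may therefore let $N_m(r)$ be the least $N$ such that

$$P\big(\omega\notin I_r,\text{ and }\omega^n\text{ is not $m$-clear for some }n\ge N\big)\le1/m. \tag{3}$$

The event in (3) is jointly Borel in $(r,\omega)$, so $N_m$ is Borel. Let $\tau_m$ be the first $n\ge N_m(r)$ at which $\omega^n$ is not $m$-clear, with $\tau_m=\infty$ if there is none. Given $r$, this is a stopping time.

*The test.* Consider the following capital processes, each starting at 1. The process $S'_r$ always bets on $p$, and $S''_r$ always bets on $q$. The process $S^m_r$ bets on $q$ at the histories $\omega^n$ with $\tau_m\le n<\tau_m+m$, and does not bet elsewhere. Put

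$$S_r=\frac{S'_r+S''_r}{4}+\sum_{m\ge1}\frac{S^m_r}{2m(m+1)},\qquad T(r)=\Big\{\omega:\sup_nS_r(\omega^n)<\infty\Big\}. \tag{4}$$

The set $T$ is Borel. By (1), the factor $S_r(sx)/S_r(s)$ lies in $[\frac12,\frac32]$, and its mean under $\pi(s)$ is at most 1 whenever $\pi(s)\in r(s)$. Replace this factor by 1 at every history where $\pi(s)\notin r(s)$. The resulting process is a nonnegative $\mu_\pi$-supermartingale and is therefore almost surely bounded. Along a realization with finitely many replacements it differs from $S_r$ by a bounded factor. This proves the second assertion of the theorem, and shows that $T$ has level 0.

*A late switch defeats every report.* We show that for every $r$ and every $a>0$,

$$\lim_{t\to\infty}P_t\Big(\sup_nS_r(\omega^n)>a\Big)=1. \tag{5}$$

Take $m$ so large that $e^{mc^2/16}>2m(m+1)a$. For $t\ge N_m(r)$ consider the events

$$A_t=\{S'_r(\omega^t)>4a\},\qquad B_t=\{\tau_m>t\}.$$

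Both depend only on $\omega^t$, so $P_t(A_t\cup B_t)=P(A_t\cup B_t)$. By (2) and the strong law for bounded martingale differences, applied along the marked histories, $S'_r\to\infty$ $P$-almost surely on $I_r$. With (3) and Fatou's lemma this gives

$$\liminf_tP_t(A_t\cup B_t)\ge1-1/m.$$

On $A_t$ the process $S_r$ exceeds $a$. On $\{\tau_m=\infty\}$ all late histories are unmarked, so by the same strong law $S''_r\to\infty$ $P_t$-almost surely there.

It remains to consider $t<\tau_m<\infty$. Here $\omega^{\tau_m-1}$ is $m$-clear. Thus, whatever the outcomes, all $m$ histories at which $S^m_r$ bets are unmarked. Under $P_t$, and conditionally on $\omega^{\tau_m}$, the logarithm of its final capital is a sum of $m$ terms. Given the past, each has mean at least $c^2/8$ and variance at most 1. By Chebyshev's inequality for the centered sum, the final capital is at least $e^{mc^2/16}$ except with probability at most $256/(mc^4)$. When it is that large, $S_r$ exceeds $a$.

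The lower limit in (5) is therefore at least $1-1/m-256/(mc^4)$. Letting $m\to\infty$ proves (5).

*Category.* Fix a randomized report $\zeta$. For $a=1,2,\dots$ let

$$G_a=\Big\{\omega:\ \zeta\{r:\sup_nS_r(\omega^n)>a\}>1-1/a\Big\}.$$

The probability in this definition is an increasing limit of continuous functions of $\omega$, so $G_a$ is open. By (5), dominated convergence and Fubini's theorem, its $P_t$-expectation tends to 1. Hence $P_t(G_a)\to1$. Every cylinder has the same positive $P_t$-probability for all large $t$, so $G_a$ meets every cylinder and is dense. The passing probability is zero on $\bigcap_aG_a$, whose complement is of category 1. ■

Waiting until a date that depends on the whole report is the device of Olszewski and Sandroni (2009). They wait until certain events have small reported probability, which a coarse report need not provide. In (3) the wait is measured by Alice's own distribution $P$. The level of the test rests only on (1), so $P$ need not resemble the truth.

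We turn to manipulation. The main step concerns an expert who announces two processes, divides time into windows, and claims that one of the two is in force during each window.

Fix a countable dense set $D\subset\Delta(X)\times\Delta(X)$ and integers $n_1,n_2,\dots$. A *scheme* $z$ consists of integers $0=t_0<t_1<\cdots$ with $t_j\ge n_j$ for $j\ge1$, and two processes $\pi^0,\pi^1$ with $(\pi^0(s),\pi^1(s))\in D$ for all $s$. With the product of the discrete topologies, the set $Z$ of schemes is a Polish space.

A history $s$ lies in *window* $j=j(s)$ if $t_j\le|s|<t_{j+1}$. Note that $j(s)\le|s|$. For $\theta\in\{0,1\}^H$ define

$$\pi_{z,\theta}(s)=\begin{cases}\pi^0(s)&\text{if }j(s)=0,\\ \pi^{\theta(s^{j})}(s)&\text{if }j(s)=j\ge1,\end{cases} \tag{6}$$

and let $\mu_{z,\theta}$ be the induced distribution. Thus the choice of process in window $j$ may depend on the first $j$ outcomes.

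**Theorem 2** *Let $T\subset Z\times\Omega$ be Borel, with $\mu_{z,\theta}(T(z))\ge1-\varepsilon$ for all $z$ and $\theta$. For every $\delta>0$ there is a probability measure $\xi$ on $Z$ such that $\xi\{z:\omega\in T(z)\}\ge1-\varepsilon-\delta$ for every $\omega$.*

Following Sandroni (2003), we obtain $\xi$ from a minimax theorem. That theorem needs semicontinuity and compactness, and a Borel test on $Z$ provides neither. The next three claims supply them. Fix $T$ as in the theorem and put $\eta=\delta/3$.

The first claim uses Choquet's theorem in the following form (Kechris, 1995, Theorem 30.13). Let $J$ be a finite, nonnegative, monotone function on the subsets of a Polish space. Suppose $J$ is continuous along increasing sequences, and that its value on each compact set is the infimum of its values on open supersets. Then its value on each Borel set is the supremum of its values on compact subsets.

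Related capacitability arguments appear in gambling theory (Maitra, Purves and Sudderth, 1992). The restarting argument below adapts the proof of upward continuity of game-theoretic probability (Shafer and Vovk, 2019; T'Joens, De Bock and de Cooman, 2021). We give it in full because we need Borel dependence on $z$.

**Claim 3** *There are a continuous surjection $g:\mathbb N^{\mathbb N}\to Z$ and a closed set $C\subset\mathbb N^{\mathbb N}\times\Omega$ such that, for all $v$ and $\theta$,*

$$C(v)\subset T(g(v)),\qquad \mu_{g(v),\theta}(C(v))\ge1-\varepsilon-\eta.$$

**Proof.** We first record the choices between the two processes as part of the history. Let $Y=\{0,1\}\times X$. Consider $y=((a_0,x_1),\dots,(a_{n-1},x_n))\in Y^n$, with outcomes $s=(x_1,\dots,x_n)$. For a choice $a_n\in\{0,1\}$, let $\rho_z(y,a_n)\in\Delta(Y)$ be the law of $(a_n,x)$, where $x$ has law $\pi^{a_{j(s)}}(s)$, or $\pi^0(s)$ if $j(s)=0$.

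A *policy* $\sigma$ assigns a choice to each finite $y$, and induces a distribution $Q_{z,\sigma}$ on $Y^{\mathbb N}$. The policies form a compact space, and $Q_{z,\sigma}$ is weak\* continuous in $(z,\sigma)$. Under a policy, the choices are determined recursively by the outcomes. So for each $z$ the outcome marginals of the $Q_{z,\sigma}$ are exactly the $\mu_{z,\theta}$.

For Borel $A\subset Z\times Y^{\mathbb N}$ put $\bar Q(A)=\sup_{z,\sigma}Q_{z,\sigma}(A(z))$. Let $B$ be the set of $(z,w)$ such that the outcome sequence of $w$ is not in $T(z)$. Then $B$ is Borel and $\bar Q(B)\le\varepsilon$.

A *cover* of an arbitrary set $A\subset Z\times Y^{\mathbb N}$ is a real function $M(z,y)\ge0$, Borel in $z$, with two properties. First,

$$M(z,y)\ge\sum_{y'\in Y}\rho_z(y,a)(y')\,M(z,yy')\qquad\text{for all }z,\ y\text{ and }a\in\{0,1\}. \tag{7}$$

Second, for each $(z,w)\in A$ there is an $n$ with $M(z,w^n)\ge1$. The *cost* of $M$ is $\sup_zM(z,\emptyset)$. Let $J(A)\le1$ be the infimum of the costs of covers of $A$. The maximal inequality for nonnegative supermartingales gives $\bar Q\le J$ on Borel sets. Clearly $J$ is monotone. We verify the other two hypotheses of Choquet's theorem.

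*Increasing sequences.* Let $A_i\uparrow A$ and $\alpha>\sup_iJ(A_i)$. Take covers $M_i$ of $A_i$ with cost at most $\alpha$. We may set $M_i$ equal to 1 from the first time it is at least 1, since this preserves (7). The functions $U_i=\inf_{l\ge i}M_l$ and their increasing limit $U$ satisfy (7), and $U(z,\emptyset)\le\alpha$.

Fix $b\in(0,1)$ and suppress $z$. We define $W_i$ in phases. The first phase starts at $\emptyset$, with $W_i(\emptyset)=1$. Suppose a phase starts at $y$. If $U_i(y)\ge b$, keep $W_i$ constant from then on. Otherwise take the least $l\ge i$ with $M_l(y)<b$, and put

$$W_i(\tilde y)=W_i(y)\Big(1+\frac{M_l(\tilde y)-M_l(y)}{b}\Big)$$

for the extensions $\tilde y$ of $y$, up to and including the first at which $M_l=1$. A new phase starts there.

The function $W_i$ is nonnegative, is Borel in $z$, satisfies (7), and is at most $(1+1/b)^{|y|}$ at $y$. Each completed phase multiplies it by at least $1/b$. If $(z,w)\in A_i$, every $M_l$ with $l\ge i$ eventually equals 1 along $w$. Hence along $w$ either $U_i$ reaches $b$, or infinitely many phases are completed and $W_i$ is unbounded. It follows that

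$$U/b+(1-b)\sum_{i\ge1}2^{-i}W_i$$

covers $A$ at cost at most $\alpha/b+1-b$. Letting $b\to1$ gives $J(A)\le\alpha$. Thus $J(A)=\sup_iJ(A_i)$.

*Compact sets.* Let $F$ be compact, and fix a compatible metric on $Z$. Let $F_n$ consist of the $(z,w)$ for which some $(\tilde z,\tilde w)\in F$ has $\tilde w^n=w^n$ and $\tilde z$ at distance less than $1/n$ from $z$. These sets are open and decrease to $F$. Membership in $F_n$ depends only on $z$ and $w^n$. Backward induction from period $n$, maximizing over the two choices, therefore gives a cover of $F_n$ with cost $\bar Q(F_n)$. So $J(F_n)=\bar Q(F_n)$.

Suppose $\bar Q(F_n)>\alpha>0$ for all $n$, and choose $(z_n,\sigma_n)$ with $Q_{z_n,\sigma_n}(F_n(z_n))>\alpha$. The points $z_n$ approach the compact projection of $F$, so a subsequence of $(z_n,\sigma_n)$ converges to some $(z,\sigma)$. For fixed $m$, the sets $F_n(z_n)$ in this subsequence are eventually contained in the clopen set $F_m(z)$. Hence $Q_{z,\sigma}(F_m(z))\ge\alpha$ for all $m$, and so $\bar Q(F)\ge\alpha$. We conclude that

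$$J(F)\le\inf_nJ(F_n)=\inf_n\bar Q(F_n)\le\bar Q(F)\le J(F).$$

Choquet's theorem now gives $J(B)=\sup\{\bar Q(F):F\subset B\text{ compact}\}\le\varepsilon$. Take a cover $M$ of $B$ with cost at most $\varepsilon+\eta$. The map $z\mapsto(\mathbf 1\{M(z,y)\ge1\})_y$ is Borel, so its graph is a continuous image of $\mathbb N^{\mathbb N}$. This gives a continuous surjection $g$ onto $Z$ such that each $\mathbf 1\{M(g(v),y)\ge1\}$ is continuous in $v$.

The set of $(v,w)$ with $M(g(v),w^n)<1$ for all $n$ is then closed. Let $C$ be its image under deletion of the choices from $w$. It is closed because $\{0,1\}^{\mathbb N}$ is compact. The inclusion $C(v)\subset T(g(v))$ holds because $M$ covers $B$. The probability bound follows from the maximal inequality. ■

Say that $v$ *accepts* a distribution $\nu$ if $\nu(C(v))\ge1-\varepsilon-3\eta$. Metrize the weak\* compact space $\Delta(\Omega)$ by $\sum_{n\ge1}2^{-n}\|\mu-\nu\|_n$.

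For $\nu_0\in\Delta(\Omega)$ and $A\subset\mathbb N^{\mathbb N}$, consider the following game $\Gamma(\nu_0,A)$. In round $j=1,2,\dots$ Bob names a number $\gamma_j>0$. Nature then names a distribution $\nu_j$ at distance less than $\gamma_j$ from at least one of $\nu_0,\dots,\nu_{j-1}$. Bob wins if a single $v\in A$ accepts all of $\nu_0,\nu_1,\dots$, and otherwise Nature wins.

**Claim 4** *For every $\nu_0$, Bob has a winning strategy in $\Gamma(\nu_0,\mathbb N^{\mathbb N})$.*

**Proof.** Put $t_0=0$, $\lambda_0=\nu_0$, and $\lambda_j=\frac1j\sum_{i<j}\nu_i$ for $j\ge1$. Blackwell and Dubins (1962) showed that if $\nu\ll\lambda$, then $\|\nu(\cdot\mid\omega^t)-\lambda(\cdot\mid\omega^t)\|\to0$ $\nu$-almost surely. So in round $j$ Bob can choose $t_j>t_{j-1}$, with $t_j\ge n_j$, such that

$$\int\|\nu_i(\cdot\mid\omega^{t_j})-\lambda_j(\cdot\mid\omega^{t_j})\|\,d\nu_i(\omega)\le\eta2^{-j}\qquad\text{for all }i<j. \tag{8}$$

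He names $\gamma_j=\eta2^{-j-t_j}$. Nature's reply then satisfies

$$\|\nu_j-\nu_i\|_{t_j}\le\eta2^{-j}\qquad\text{for some }i<j. \tag{9}$$

Consider a completed play, and fix processes that induce the $\lambda_j$ and the $\nu_j$. For a binary sequence $a=(a_0,a_1,\dots)$ with $a_0=0$, define a distribution $\kappa_a$ as follows. In window $j$ it uses the process of $\lambda_j$ if $a_j=0$, and the process of $\nu_j$ if $a_j=1$. We show by induction on $j$ that

$$\text{for every }i\le j\text{ there is an }a\text{ with }\ \|\kappa_a-\nu_i\|_{t_{j+1}}\le\eta(1-2^{-j}). \tag{10}$$

This is clear for $j=0$. For the induction step, note that the marginal of $\kappa_a$ on the first $t_j$ outcomes does not depend on $a_j$. Also, continuing two distributions by the same process does not increase their total variation distance. If $i<j$, take the sequence already found for $\nu_i$ and set $a_j=0$. By (8) the error grows by at most $\eta2^{-j}$. If $i=j$, take the sequence already found for the earlier distribution in (9) and set $a_j=1$. By (9) the error again grows by at most $\eta2^{-j}$. This proves (10).

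At each history $s$ we have used only two forecasts, those of $\lambda_{j(s)}$ and $\nu_{j(s)}$. Choose $(\pi^0(s),\pi^1(s))\in D$ within $\eta2^{-|s|-1}$ of these, respectively, in total variation. Together with $(t_j)$ this defines a scheme $z$. If $\theta(s)=a_{|s|}$ for all $s$, coupling period by period gives $\|\mu_{z,\theta}-\kappa_a\|\le\eta$. So by (10), for every $i$ and $n$ there is a $\theta$ with $\|\mu_{z,\theta}-\nu_i\|_n\le2\eta$.

Take $v$ with $g(v)=z$, and let $C_n$ be the union of the cylinders of length $n$ that meet $C(v)$. Claim 3 gives $\nu_i(C_n)\ge1-\varepsilon-3\eta$ for all $i$ and $n$. Since $C(v)$ is closed, $C_n\downarrow C(v)$. Hence $v$ accepts every $\nu_i$. ■

The game is a variant of the neighborhood game of Gruenhage (1976). The passage from the game to a compact set is modeled on compact-covering arguments in topology, as in Michael (1977) and Solecki and Todorcevic (2004).

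**Claim 5** *There is a compact set $V\subset\mathbb N^{\mathbb N}$ such that every distribution is accepted by some $v\in V$.*

**Proof.** Call $A$ *rich* if there is no $\nu$ for which Nature has a winning strategy in $\Gamma(\nu,A)$. By Claim 4, $\mathbb N^{\mathbb N}$ is rich. If $A$ is rich then every $\nu$ is accepted by a member of $A$, since otherwise Nature wins by repeating $\nu$.

We show that if $A$ is rich and $A_i\uparrow A$, then some $A_i$ is rich. Suppose not, and choose $\mu_i$ such that Nature has a winning strategy in $\Gamma(\mu_i,A_i)$. Let $\nu$ be the limit of a subsequence of $(\mu_i)$. Partition the rounds of $\Gamma(\nu,A)$ into infinite sets $R_1,R_2,\dots$. In the first round of $R_l$, let Nature name some $\mu_i$ with $i\ge l$ that is as close to $\nu$ as Bob requires. In the other rounds of $R_l$, let her follow her winning strategy for $\Gamma(\mu_i,A_i)$ against the numbers that Bob names in those rounds.

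All these moves are legal. No member of $A_l\subset A_i$ accepts all the distributions named in $R_l$. Since every member of $A$ lies in some $A_l$, Nature wins $\Gamma(\nu,A)$. This contradicts the richness of $A$.

We can therefore choose $m_1,m_2,\dots$ successively so that each set $V_n=\{v:v_i\le m_i\text{ for all }i\le n\}$ is rich. The set $V=\bigcap_nV_n$ is compact. Given $\nu$, choose $v^{(n)}\in V_n$ accepting it. Each coordinate of this sequence is bounded, so a subsequence converges, and its limit $v$ lies in $V$. Since $C$ is closed, the function $v\mapsto\nu(C(v))$ is upper semicontinuous. Hence $v$ accepts $\nu$. ■

**Proof of Theorem 2.** The function $(\xi',\nu)\mapsto(\xi'\otimes\nu)(C)$ on $\Delta(V)\times\Delta(\Omega)$ is affine in each variable and upper semicontinuous in the first, and $\Delta(V)$ is compact and convex. Under these conditions the minimax theorem of Fan (1953) gives

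$$\max_{\xi'}\inf_\nu(\xi'\otimes\nu)(C)=\inf_\nu\max_{\xi'}(\xi'\otimes\nu)(C).$$

By Claim 5 the right side is at least $1-\varepsilon-\delta$. Let $\xi$ be the image under $g$ of a maximizing $\xi'$. Taking $\nu$ to be the point mass at $\omega$, and using $C(v)\subset T(g(v))$, gives the conclusion. ■

We can now prove the main result.

**Theorem 6** *A language $L$ has a good test if and only if $h(L)\le2$. If $h(L)>2$, then every test of any level $\varepsilon<1$ is manipulable.*

**Proof.** A good test is not manipulable, since $\Omega$ is not of category 1. In view of Theorem 1 it is enough to prove the second sentence.

If $h(L)>2$, the pairs of distributions that lie in a common statement are dense in $\Delta(X)\times\Delta(X)$. Let $D$ be a countable dense set of such pairs, and for each $(p,q)\in D$ fix a statement $K(p,q)\in L$ containing both. Take $n_j=j$. To a scheme $z$ assign the report $r_z(s)=K(\pi^0(s),\pi^1(s))$. The map $z\mapsto r_z$ is continuous, and $r_z$ is correct for every $\pi_{z,\theta}$. Given a test $T$ of level $\varepsilon$, apply Theorem 2 to $\{(z,\omega):\omega\in T(r_z)\}$. The image of $\xi$ under $z\mapsto r_z$ is the required randomized report. ■

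For an example, let the statements be the closed total variation balls of radius $\alpha$ in $\Delta(X)$. Bob then claims that his forecasts are accurate to within $\alpha$. If $\alpha<1/2$, every ball is at total variation distance at least $1/2-\alpha$ from one of two fixed point masses. If $\alpha\ge1/2$, any two distributions lie in the ball around their midpoint. So a good test exists exactly when $\alpha<1/2$. The case $\alpha=0$ gives the conclusion of Olszewski and Sandroni (2009). For $0<\alpha<1/2$, the test of Theorem 1 also passes an expert whose forecasts only converge almost surely to the true ones, which is weak merging in the sense of Kalai and Lehrer (1994).

The finite languages of the introduction are checked as easily. Two distinct point masses share no most likely outcome, and no outcome of probability at least $0.01$. With three outcomes, no outcome has probability at most $0.49$ under both $(\frac12,\frac12,0)$ and $(0,0,1)$. But a distribution has at most one outcome of probability above $1/2$, so any two distributions on three outcomes share an outcome of probability at most $1/2$.

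We next consider an expert who knows a parametric family. Fix a dimension $d\ge1$ and real numbers $0\le\ell_0\le\ell_1\le\cdots$. A report is now any family of processes $(\pi_u)_{u\in[0,1]^d}$ such that

$$\|\pi_u(s)-\pi_{u'}(s)\|\le\ell_{|s|}\,|u-u'|\qquad\text{for all }s,u,u'. \tag{11}$$

Reports carry the topology of pointwise convergence. A report is correct if the true process is one of its members. Tests, levels, good tests and manipulability are defined as before. Alice does not know the family in advance, and every process belongs to some family satisfying (11).

**Theorem 7** *If $(\ell_n)$ is bounded, there is a good test for the families satisfying (11). If $(\ell_n)$ is unbounded, however slowly it grows, every test of any level $\varepsilon<1$ is manipulable.*

**Proof.** Suppose $(\ell_n)$ is bounded. Let $T$ be the good test for the language of balls of radius $1/4$. For each $u$ with rational coordinates, let $r_u(s)$ be the ball around $\pi_u(s)$. The report $r_u$ depends continuously on the family. Let the family pass on $\bigcup_uT(r_u)$, the union being over rational $u$.

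If the family is correct, then $r_u$ is correct for any rational $u$ close enough to the true parameter, so the test has level 0. A randomized family induces a randomized report for each rational $u$. Its passing probability vanishes outside the union of the corresponding category 1 sets. Hence the test is good.

Suppose $(\ell_n)$ is unbounded. We use only the first coordinate of the parameter, so assume $d=1$. List $H$ as $s_1,s_2,\dots$ in order of length. A history of length $j$ then has position at most $k^{j+1}$. For $\theta\in\{0,1\}^H$ put

$$u_\theta=\sum_i2\theta(s_i)3^{-i}.$$

If $\theta(s_i)\ne\theta'(s_i)$ then $|u_\theta-u_{\theta'}|\ge3^{-i}$. Linear interpolation over the gaps of the Cantor set therefore gives a $3^i$-Lipschitz function $\varphi_i:[0,1]\to[0,1]$ with $\varphi_i(u_\theta)=\theta(s_i)$ for all $\theta$.

Choose $n_j$ with $\ell_{n_j}\ge3^{k^{j+1}}$, and let $D$ be any countable dense set of pairs. To a scheme $z$ assign the following family. In window 0 put $\pi_u(s)=\pi^0(s)$. If $s$ lies in window $j\ge1$ and $s^j=s_i$, put

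$$\pi_u(s)=(1-\varphi_i(u))\,\pi^0(s)+\varphi_i(u)\,\pi^1(s).$$

Since $3^i\le\ell_{n_j}\le\ell_{|s|}$, this family satisfies (11). It depends continuously on $z$, and $\pi_{u_\theta}=\pi_{z,\theta}$ for every $\theta$. Theorem 2 now applies as in the proof of Theorem 6. ■

## 3 Discussion and extensions

Dekel and Feinberg (2005) ask that each report, taken alone, pass only on a category 1 set. For exact forecasts, both this requirement and our stronger one can be met. For partial knowledge the two come apart, and the index shows exactly where.

**Proposition 8** *There is a test of level 0 with every $T(r)$ of category 1 if and only if $h(L)<\infty$. If $h(L)=\infty$, then for every $\varepsilon<1$ some report passes every test of level $\varepsilon$ on every realization.*

**Proof.** Suppose $h(L)<\infty$. The convex function $\operatorname{dist}(\cdot,K)$ attains its maximum at a point mass. So there is a $c>0$ such that every $K\in L$ has an outcome $x$ with $\operatorname{dist}(e_x,K)\ge c$. At each history let Alice use the bet $\beta_{e_x,K}$, where $K$ is the current statement and $x$ is the first such outcome in a fixed order. She passes Bob if her capital stays bounded. By (1) the test has level 0. After any history there is an outcome that multiplies her capital by at least $1+c^2/4$. Hence the realizations on which the capital never exceeds a given bound form a closed nowhere dense set.

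Suppose $h(L)=\infty$, and take $0<\delta<1-\varepsilon$. Choose $K_n\in L$ that comes within $\delta2^{-n-1}$ of every point mass in total variation, and let $r(s)=K_{|s|}$. For each $\omega$, this report is correct for a process that gives $\{\omega\}$ probability at least $1-\delta>\varepsilon$. Hence $\omega\in T(r)$. ■

Thus when $3\le h(L)<\infty$, every report makes a category 1 prediction, and yet no test withstands randomization. Olszewski and Sandroni (2011) found a related gap between falsifiability and screening for exact theories.

The test (4) reads Bob's statements at histories that do not occur. Call a test *prequential* if its verdict is a Borel function of the sequence $(r(\omega^0),\omega_1,r(\omega^1),\omega_2,\dots)$. For exact forecasts, Shmaya (2008) proved the following. If a Borel prequential test passes every true process with probability at least $1-\varepsilon$, then for each $\delta>0$ some randomization over processes passes with probability at least $1-\varepsilon-\delta$ on every realization. His theorem implies that the unrealized histories are needed whenever $h(L)=2$.

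**Proposition 9** *There is a good prequential test if and only if $h(L)=1$. Otherwise every prequential test of any level $\varepsilon<1$ is manipulable.*

**Proof.** If $h(L)=1$, we can choose $p$ in the proof of Theorem 1 so that every history is marked. Then $S'_r\to\infty$ $P$-almost surely for every $r$. Let Bob pass when $S'_r$ is bounded. This test is prequential and has level 0, and the category argument applies with $P$ in place of $P_t$.

If $h(L)>1$, the union of the statements is dense. Given $\eta>0$, there are finite-valued Borel maps $f_n:\Delta(X)\to L$ such that $f_n(p)$ contains a point within $\eta2^{-n-1}$ of $p$ in total variation. For any process $\pi$, the report $s\mapsto f_{|s|}(\pi(s))$ is correct for some $\pi'$ with $\|\mu_\pi-\mu_{\pi'}\|\le\eta$. So composing a prequential test of level $\varepsilon$ with the maps $f_n$ gives a Borel prequential test of exact forecasts of level $\varepsilon+\eta$. Apply Shmaya's theorem and translate the resulting forecasts by the $f_n$. Since $\eta$ is arbitrary, the original test is manipulable. ■

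The index therefore sorts all languages into four classes.

| Index | Test of level 0 with category 1 passing sets | Good test | Good prequential test |
|---|---|---|---|
| $h=1$ | yes | yes | yes |
| $h=2$ | yes | yes | no |
| $3\le h<\infty$ | yes | no | no |
| $h=\infty$ | no | no | no |

When $h(L)\le2$, Alice can also reject in finite time at the price of a small error. Let her reject as soon as the capital $S_r$ in (4) reaches $1/\varepsilon$. By the maximal inequality this test has level $\varepsilon$. For any randomized report and any integer $a\ge1/\varepsilon$, it rejects in finite time with probability above $1-1/a$ at every point of the open dense set $G_a$.

Finally, the results have limits. The waiting time in (3) depends on the entire report, and the manipulating strategy of Theorem 2 is not explicit. As with earlier category tests, a good test does not make rejection likely under a given prior. Our proofs also use the finiteness of the outcome set, notably in (9), where weak\* closeness gives closeness in total variation over a finite horizon. We leave open the characterization for infinite outcome sets and for languages that change with the history.

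## References

[1] Al-Najjar, N. I., Sandroni, A., Smorodinsky, R., and Weinstein, J. (2010) "Testing Theories with Learnable and Predictive Representations." *Journal of Economic Theory* **145**, 2203–2217.

[2] Barreras, J., and Riascos, A. (2019) "Screening of Informed and Uninformed Experts." arXiv:1912.06244.

[3] Blackwell, D., and Dubins, L. (1962) "Merging of Opinions with Increasing Information." *Annals of Mathematical Statistics* **33**, 882–886.

[4] Dekel, E., and Feinberg, Y. (2005) "Non-Bayesian Testing of an Expert." Working paper, February.

[5] Dekel, E., and Feinberg, Y. (2006) "Non-Bayesian Testing of a Stochastic Prediction." *Review of Economic Studies* **73**, 893–906.

[6] Fan, K. (1953) "Minimax Theorems." *Proceedings of the National Academy of Sciences* **39**, 42–47.

[7] Foster, D. P., and Vohra, R. V. (1998) "Asymptotic Calibration." *Biometrika* **85**, 379–390.

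[8] Gruenhage, G. (1976) "Infinite Games and Generalizations of First-Countable Spaces." *General Topology and its Applications* **6**, 339–352.

[9] Kalai, E., and Lehrer, E. (1994) "Weak and Strong Merging of Opinions." *Journal of Mathematical Economics* **23**, 73–86.

[10] Kechris, A. S. (1995) *Classical Descriptive Set Theory.* Springer-Verlag, New York.

[11] Maitra, A., Purves, R., and Sudderth, W. (1992) "A Capacitability Theorem in Measurable Gambling Theory." *Transactions of the American Mathematical Society* **333**, 221–249.

[12] Michael, E. (1977) "Complete Spaces and Tri-Quotient Maps." *Illinois Journal of Mathematics* **21**, 716–733.

[13] Olszewski, W., and Sandroni, A. (2008) "Manipulability of Future-Independent Tests." *Econometrica* **76**, 1437–1466.

[14] Olszewski, W., and Sandroni, A. (2009) "A Nonmanipulable Test." *Annals of Statistics* **37**, 1013–1039.

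[15] Olszewski, W., and Sandroni, A. (2011) "Falsifiability." *American Economic Review* **101**, 788–818.

[16] Pomatto, L. (2021) "Testable Forecasts." *Theoretical Economics* **16**, 129–160.

[17] Sandroni, A. (2003) "The Reproducible Properties of Correct Forecasts." *International Journal of Game Theory* **32**, 151–159.

[18] Shafer, G., and Vovk, V. (2019) *Game-Theoretic Foundations for Probability and Finance.* Wiley, Hoboken.

[19] Shmaya, E. (2008) "Many Inspections Are Manipulable." *Theoretical Economics* **3**, 367–382.

[20] Solecki, S., and Todorcevic, S. (2004) "Cofinal Types of Topological Directed Orders." *Annales de l'Institut Fourier* **54**, 1877–1911.

[21] T'Joens, N., De Bock, J., and de Cooman, G. (2021) "Game-Theoretic Upper Expectations for Discrete-Time Finite-State Uncertain Processes." *Journal of Mathematical Analysis and Applications* **504**, 125399.
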